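# Sharp efficiency bounds for conditional power designs and group sequential designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a sample size recalculation can save over a group sequential design, and how much is lost by basing it on conditional power. All designs have level $\alpha$ for non-positive effects and power at least $1-\beta$ above a minimally relevant effect. Let $L=\log(1/\alpha)$. For fixed $\beta$ and $\alpha\to0$, the largest ratio, over all priors, of the optimal group sequential to the optimal adaptive expected sample size with $K$ analyses is asymptotically $L/\log^{(K-1)}L$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. No fixed number of additional group sequential analyses keeps the ratio bounded. For two stages we find its order uniformly in both error rates and in the range of the prior. The two-stage gain is attained by conditional power designs with a monotone conditional error function. These designs match every two-stage design, for all effects simultaneously, up to an absolute constant. For relevant effects the sharp asymptotic constant is $1/(1-\beta)$.

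## 1 Introduction

When the treatment effect is uncertain, a trial can adjust its size in two ways. A group sequential design fixes the times of its analyses and may stop at any of them. An adaptive design also chooses the size of the next stage from the interim data, usually by combining a conditional error function (CEF) with a conditional power target [1]. Brannath and Bauer [2] found the CEF that minimizes the expected sample size under such a rule. Brannath, zur Verth, Dreher and Scharpenberg [3] solved this problem for non-increasing CEFs, which keep the level on the composite null hypothesis. These designs are optimal within their class. It remains to ask how good the class is.

This question has been debated for more than twenty years. Tsiatis and Mehta [4] showed that adaptive designs can be improved by group sequential designs that may analyse the data at every sample size the adaptive design can reach. Jennison and Turnbull [5, 6] criticized conditional power rules as inefficient. For equal numbers of analyses, they found numerically that even optimal adaptive designs gain only a few percent. Anderson and Pedley [7] recently reached a similar conclusion from examples.

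The closest theoretical results are those of Lorden [8] and of Bartroff and Lai [9]. They construct asymptotically efficient three-stage tests when both error rates tend to zero at comparable logarithmic rates. The two-stage conditional power tests examined in [9] were underpowered. To our knowledge, no earlier result determines how large the gain from adaptation can be, or bounds the loss from the conditional power rule, uniformly over priors.

We answer both questions. Conditional power designs with a monotone CEF are nearly optimal among all two-stage designs, provided that conditional power is evaluated at a lower confidence bound. Their advantage over group sequential designs is unbounded as $\alpha\to0$, and we find its exact rate. We also solve the corresponding problem for any number of stages. Our lower bounds use changes of measure in the tradition of Hoeffding [10], and a counting argument for fixed analysis times of the kind used for batched bandits [11].

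Section 2 introduces the designs. Section 3 compares conditional power designs with all two-stage designs, and Section 4 compares adaptive with group sequential designs. Section 5 gives numerical examples, and Section 6 discusses the results. All proofs are in the appendix.

## 2 Adaptive designs and conditional power designs

We measure sample size in units of information. The cumulative score $W(t)$ is then a Brownian motion with drift $\delta$ and unit variance, and $Z(t)=W(t)/\sqrt t$ is the $Z$-statistic. Let $\mathcal F_t$ be generated by the data up to $t$ and an independent uniform variable, so that randomization is permitted. We write
$$z_u=\Phi^{-1}(1-u),\qquad L=\log(1/\alpha),\qquad \ell=\log(1/\beta),$$
and assume $0<\alpha\le\beta<1/2$.

**Definition 2.1.** A *$K$-stage design* consists of finite stopping times $N_1\le\dots\le N_K=N$ and an $\mathcal F_N$-measurable decision on $H_0:\delta\le0$. Here $N_1=n_1>0$ is constant and $N_{k+1}$ is $\mathcal F_{N_k}$-measurable. Stopping at stage $k$ means $N_k=N$.

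The design is *group sequential* with $J$ analyses if $N$ takes its values in a fixed set of at most $J$ positive numbers. It is *feasible* if it rejects with probability at most $\alpha$ for all $\delta\le0$, and with probability at least $1-\beta$ for all $\delta\ge\delta_0$. The constant $\delta_0>0$ is the minimally relevant effect.

We next recall the designs of [2, 3]. Let $Z_1=Z(n_1)$ and $p_1=1-\Phi(Z_1)$. A *conditional power design* rejects at stage one if $p_1\le\alpha_1$ and accepts if $p_1>\alpha_0$, where $\alpha_1\le\alpha_0$. Otherwise it collects the additional information
$$n_2=\nu\{A(p_1)\}/\tilde\delta(p_1)^2,\qquad \nu(u)=\{\Phi^{-1}(cp)-\Phi^{-1}(u)\}^2,$$
and rejects if the second stage p-value is at most $A(p_1)$. The functions $\tilde\delta>0$ and $A$ are non-increasing in $p_1$, with $0<A<cp$ and
$$\alpha_1+\int_{\alpha_1}^{\alpha_0}A(p_1)\,dp_1\le\alpha .$$

To guarantee the overall power we take a lower confidence bound for $\tilde\delta$. In the planning of a new study from an earlier one, this device is known as safeguard power [12].

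**Definition 2.2.** Let $\beta_0+\beta_1+\beta_2\le\beta$. A conditional power design is *safeguarded* if
$$\tilde\delta=\max\{\delta_0,\ (Z_1-z_{\beta_1})/\sqrt{n_1}\},\qquad cp=1-\beta_2,$$
and if, unless it rejects at stage one, it stops for futility exactly when $Z_1<\delta_0\sqrt{n_1}-z_{\beta_0}$. The choice $\beta_0=0$ means that there is no futility stop.

**Lemma 2.3.** *Every safeguarded design is feasible, whichever non-increasing CEF it uses.*

The optimal monotone CEF of [3] for a given prior can therefore be inserted into any safeguarded design below, whenever the assumptions of [3] hold. This preserves feasibility and can only lower the expected sample size under that prior.

As in [2, 3, 6], we judge a design by $\int\mathbb E_\delta N\,\pi(d\delta)$ for a prior $\pi$. Let
$$S^{ad}_K(\pi),\qquad S^{gs}_J(\pi),\qquad S^{cp}(\pi)$$
be the infimum of this quantity over the feasible $K$-stage designs, group sequential designs with $J$ analyses, and conditional power designs, respectively.

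## 3 Efficiency of conditional power designs

The conditional power rule ties the sample size to the CEF and forces it to be monotone on the continuation region. The first theorem shows that this never costs more than a constant factor.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all $\alpha\le\beta\le1/4$ and every feasible two-stage design with sample size $N$, there is a safeguarded design whose sample size $N^*$ satisfies*
$$\mathbb E_\delta N^*\le C\,\mathbb E_\delta N\qquad\text{for all }\delta\in\mathbb R .$$

For relevant effects and small levels we can identify the constant. We use the CEF of Fisher's product test [13],
$$\alpha_1=\alpha/2,\qquad\alpha_0=1,\qquad A(p_1)=\frac{\kappa}{p_1},\qquad\kappa=\frac{\alpha}{2\log(2/\alpha)}.\tag{1}$$
The property we need from it is the one behind its Bahadur efficiency [14]. Note that $2L/\delta^2$ is, to first order, the fixed sample size one would choose if $\delta$ were known.

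**Theorem 3.2.** *Fix $\beta<1/2$ and $\varepsilon>0$, and let $\alpha$ be sufficiently small. For every feasible two-stage design there is a safeguarded design with CEF (1), depending on the given design only through $n_1$, such that for all $\delta\ge\delta_0$*
$$\mathbb E_\delta N^*\le(1+\varepsilon)\,\mathbb E_\delta\max\{N,\,2L/\delta^2\}\le\frac{(1+\varepsilon)^2}{1-\beta}\,\mathbb E_\delta N.\tag{2}$$
*The factor $1/(1-\beta)$ is sharp. With the supremum taken over all priors on $[\delta_0,\infty[$,*
$$\lim_{\alpha\to0}\ \sup_\pi\frac{S^{cp}(\pi)}{S^{ad}_2(\pi)}=\frac1{1-\beta}.$$

By the first inequality in (2), a competitor can gain to first order only by stopping before the information $2L/\delta^2$ is reached. In our proof of sharpness it does so by abandoning a fraction of almost $\beta$ of all trials at random.

## 4 Gain over group sequential designs

The largest possible gain from adaptation is
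$$\Gamma_{K,J}(\alpha,\beta)=\sup_\pi\frac{S^{gs}_J(\pi)}{S^{ad}_K(\pi)},$$
where $\pi$ ranges over all priors on $\mathbb R$. By Brownian scaling it does not depend on $\delta_0$.

### 4.1 Two stages

To reject at an interim analysis, a design needs a squared $Z$-statistic of order $L$. To shorten its second stage, it needs much less. Evidence of order $\ell$ protects the power, and a further amount of order $\log L$ makes a needlessly long second stage rare enough. This suggests that the gain is governed by
$$\Lambda=\frac{L}{\ell+\log L}.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that for all $\alpha\le\beta\le1/4$ and $\rho\ge1$,*
$$\frac{\min\{\rho,\Lambda\}}{C}\le\sup_\pi\frac{S^{gs}_2(\pi)}{S^{cp}(\pi)}\le\sup_\pi\frac{S^{gs}_2(\pi)}{S^{ad}_2(\pi)}\le C\min\{\rho,\Lambda\},$$
*where the suprema are over priors on $[\delta_0,\rho\delta_0]$. Moreover, for every feasible two-stage design there is a feasible group sequential design with two analyses whose sample size $N'$ satisfies $\mathbb E_\delta N'\le C\Lambda\,\mathbb E_\delta N$ for all real $\delta$. In particular, $\Lambda/C\le\Gamma_{2,2}\le C\Lambda$.*

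The two-stage gain therefore stays bounded exactly when $\log(1/\alpha)/\log(1/\beta)$ does.

### 4.2 Any number of stages

For fixed power we obtain the exact asymptotic value of the gain. Let $\log^{(1)}=\log$ and $\log^{(k+1)}=\log\circ\log^{(k)}$.

**Theorem 4.2.** *Fix $\beta<1/2$ and $K\ge2$. As $\alpha\to0$,*
$$\Gamma_{K,K}(\alpha,\beta)=(1+o(1))\,\frac{L}{\log^{(K-1)}L}.$$
*The upper bound holds in the following stronger form. For every feasible $K$-stage design there is a feasible group sequential design with $K$ analyses such that*
$$\mathbb E_\delta N'\le(1+o(1))\frac{L}{\log^{(K-1)}L}\,\mathbb E_\delta N\qquad\text{for all }\delta\in\mathbb R,$$
*where $o(1)$ is uniform in $\delta$ and in the design. The lower bound is attained by a prior on $K$ points and, for $K=2$, by a safeguarded design.*

The upper bound is a counterpart of the Tsiatis–Mehta theorem in which the group sequential design receives no additional analyses.

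### 4.3 Additional group sequential analyses

One may try to compensate for the lack of adaptation by adding analyses. The next theorem gives the rate of exchange.

**Theorem 4.3.** *Fix $\beta<1/2$ and $J\ge K\ge2$, and let $r=\lfloor (J-1)/(K-1)\rfloor$. There is a constant $C=C(\beta,J,K)$ such that for all sufficiently small $\alpha$,*
$$C^{-1}(L/\log L)^{1/r}\le\Gamma_{K,J}(\alpha,\beta)\le C\,L^{1/r}.$$
*For $K=2$ the lower bound gives the exact order, and it is attained by a safeguarded design.*

Thus, for every fixed $J$, a two-stage conditional power design can beat all group sequential designs with $J$ analyses by an arbitrarily large factor.

## 5 Numerical examples

The following bound has explicit constants and applies at any level.

**Theorem 5.1.** *For $0<\gamma<\beta$ and $w,s>0$,*
$$\Gamma_{2,2}(\alpha,\beta)\ \ge\ \sup_\pi\frac{S^{gs}_2(\pi)}{S^{cp}(\pi)}\ \ge\ \frac{\inf_{u\ge0}\big[u^2+w\{1-\beta-\Phi(u-z_\alpha)\}_+\big]}{s^2+w\Big(\dfrac{z_\alpha+z_\gamma}{z_\alpha+z_\beta}\Big)^2\Phi(z_{\beta-\gamma}-s)}.\tag{3}$$

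Table 1 evaluates (3) for power $0.8$. At the level $0.025^2$, which corresponds to replacing two pivotal trials by one, there are priors for which every group sequential design with two analyses needs at least 80% more observations on average than a conditional power design. At $\alpha=0.025$ we have $\Lambda\approx1.3$, and the same calculation gives a bound close to 1. This is consistent with the small gains found in [6, 7].

| $\alpha$ | $w$ | $s$ | Numerator | Denominator | Lower bound | $\Lambda$ |
|---|---|---|---|---|---|---|
| $0.005$ | 17 | 2.3 | 11.2 | 8.0 | 1.4 | 1.6 |
| $0.025^2$ | 25 | 2.5 | 16.4 | 8.9 | 1.8 | 2.0 |
| $5\cdot10^{-8}$ | 50 | 2.7 | 38.0 | 10.4 | 3.6 | 3.8 |

*Table 1: The bound (3) for $\beta=0.2$ and $\gamma=0.05$. Numerators and bounds are rounded down, and denominators are rounded up.*

## 6 Summary and discussion

We have located the designs of [2, 3] among their competitors. They lose at most a constant factor against arbitrary two-stage designs. Against group sequential designs they attain, asymptotically, the largest gain that any two-stage design can achieve.

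In the designs that attain this gain the CEF is constant, so the saving comes from the choice of the sample size alone. Ignoring the sufficient statistic, which is the source of inefficiency in [4, 5], costs at most a bounded factor for a safeguarded design with a suitable first stage. Fixing the analysis times can cost an unbounded factor.

Our results concern the largest gain over all priors. The extremal priors are widely spread, and Theorem 4.1 shows that for two stages and relevant effects this is necessary. A large gain requires both a wide range of plausible effects and a level that is much more stringent than the type II error rate. The requirement of power for all $\delta\ge\delta_0$, and not only at $\delta_0$, is also used essentially.

Some questions remain. We have not determined $\Gamma_{2,2}$ exactly at conventional error rates, nor the sharp constant in Theorem 3.2 for priors with mass below $\delta_0$. For $K\ge3$ the joint dependence on $\alpha$ and $\beta$ is open. It should differ from that in Theorem 4.1, because a third stage can repair a second stage that was chosen too short.

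## Appendix

**Proof of Lemma 2.3.** For $\delta\le0$, the p-value $p_1$ is stochastically at least uniform, and so is the second stage p-value given the first stage. Extend $A$ by 1 on $[0,\alpha_1]$ and by 0 on $]\alpha_0,1]$. The extension is non-increasing, so the rejection probability is at most $\int_0^1A\le\alpha$, as in [3, Theorem 3.3].

For $\delta\ge\delta_0$, a futility stop has probability at most $\beta_0$, and $\mathbb P_\delta(\tilde\delta>\delta)=\beta_1$. If the trial continues with $\tilde\delta\le\delta$, the conditional power is at least $1-\beta_2$. ∎

The remaining proofs rest on three lemmas.

**Lemma A.1.**

*(a) For $B\in\mathcal F_t$ and real $\delta,\eta$,*
$$\mathbb P_\delta(B)\ge\Phi\big\{\Phi^{-1}(\mathbb P_\eta(B))-|\delta-\eta|\sqrt t\big\}.$$

*(b) Every feasible design satisfies, for $\delta\ge\delta_0$ and $t>0$,*
$$\mathbb P_\delta(N\le t)\le\beta+\Phi(\delta\sqrt t-z_\alpha).$$

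*(c) For $g>1$, $\zeta\ge v$ and $y_1=(\zeta-v)/(\sqrt g-1)$,*
$$\sup_{y\ge0}\frac{\Phi(\zeta-y\sqrt g)}{\Phi(v-y)}\le\frac{\Phi(\zeta)}{\Phi(v-y_1)}.$$

**Proof.** Part (a) is the Neyman–Pearson lemma, since the likelihood ratio on $\mathcal F_t$ is a monotone function of $W(t)$.

For (b), the event that the design rejects with $N\le t$ lies in $\mathcal F_t$ and has $\mathbb P_0$-probability at most $\alpha$. By (a), its $\mathbb P_\delta$-probability is at most $\Phi(\delta\sqrt t-z_\alpha)$. Acceptance has probability at most $\beta$.

In (c), the ratio is at most 1 for $y\ge y_1$. For $y\le y_1$, bound the numerator and the denominator separately. ∎

Parts (a) and (b) also show that the infima defined in Section 2 are positive.

**Lemma A.2.** *Let $\zeta=z_{\alpha/J}$ and $n^*=(\zeta+z_{\beta/J})^2/\delta_0^2$. Let $\tau_1,\dots,\tau_h$ be positive numbers in any order, with $h\le J$ and $\tau_h=n^*$. There is a feasible group sequential design with analyses among these times such that $N'\le n^*$,*
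$$\mathbb E_\delta N'\le\tau_1+\sum_{j<h}\tau_{j+1}\,\mathbb P_\delta(N'>\tau_j),\tag{4}$$
*and, for each $t\in\{\tau_1,\dots,\tau_h\}$,*
$$\mathbb P_\delta(N'>t)\le\min\big[\Phi(\zeta-\delta\sqrt t),\ \Phi\{z_{\beta/J}-(\delta_0-\delta)\sqrt t\}\big]\le\Phi(\zeta-|\delta-\delta_0|\sqrt t).\tag{5}$$

**Proof.** At an analysis time $t$, reject if $Z(t)\ge\zeta$. Otherwise accept if $Z(t)\le\delta_0\sqrt t-z_{\beta/J}$. The two boundaries meet at $n^*$, and the Bonferroni inequality gives feasibility. The bounds (5) follow from the form of the continuation region and from $z_{\beta/J}\le\zeta$. To obtain (4), consider the smallest index $j$ with $N'\le\tau_j$. ∎

In the next lemma, and in the proofs of Theorems 3.1 and 4.1, $C$ denotes absolute constants. For $\alpha\le\beta\le1/4$, the squares of $z_\alpha$ and $z_{\alpha/2}$ are within absolute factors of $L$. Likewise, the squares of $z_\beta$, $z_{\beta/2}$ and $z_{\beta/3}$ are within absolute factors of $\ell$.

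**Lemma A.3.** *Let $\alpha\le\beta\le1/4$ and $\mu(\delta)=z_\alpha^2/(4\delta^2)$. Every feasible design satisfies*
$$\mathbb P_\delta\{N>\mu(\delta)\}\ge1/3\qquad\text{for }\delta\ge\delta_0.\tag{6}$$
*There is an absolute constant $c_0\in\,]0,1]$ such that every feasible two-stage design satisfies*
$$\mathbb E_\delta N\ge\mu(\delta_0)\,\Phi\big(c_0z_\beta-1-|\delta-\delta_0|\sqrt{n_1}\big)\qquad\text{for }\delta\in\mathbb R.\tag{7}$$

**Proof.** By Lemma A.1(b), $\mathbb P_\delta\{N\le\mu(\delta)\}\le q:=\beta+\Phi(-z_\beta/2)<2/3$. This gives (6).

We have $z_q>-1/2$ for all $\beta\le1/4$, and $z_q\sim z_\beta/2$ as $\beta\to0$. Hence $z_q\ge c_0z_\beta-1$ for a suitable $c_0$. For a two-stage design, $\{N>\mu(\delta_0)\}\in\mathcal F_{n_1}$. Lemma A.1(a) with $\eta=\delta_0$ now gives (7). ∎

**Proof of Theorem 3.1.** Let $\mathcal C(t)$ be the safeguarded design with first stage information $t$, with $\beta_0=\beta_1=\beta_2=\beta/3$, and with $\alpha_1=\alpha/2$ and $A\equiv\alpha/2$. Put $c=z_{\beta/3}$ and $\bar\nu=(z_{\alpha/2}+c)^2\le CL$.

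For $\delta\ge\delta_0$, the event $\tilde\delta<\delta/2$ has probability at most $\Phi(c-\delta\sqrt t/2)$. For $\delta<\delta_0$, the trial continues with probability at most $\Phi\{c-(\delta_0-\delta)\sqrt t\}$. Therefore
$$\mathbb E_\delta N^*\le
\begin{cases}
t+4\bar\nu/\delta^2+(\bar\nu/\delta_0^2)\,\Phi(c-\delta\sqrt t/2)&\text{for }\delta\ge\delta_0,\\[2pt]
t+(\bar\nu/\delta_0^2)\,\Phi\{c-(\delta_0-\delta)\sqrt t\}&\text{for }\delta<\delta_0.
\end{cases}\tag{8}$$

Given a feasible two-stage design, take $t=4gn_1$ with $\sqrt g=1+(c+1)/(c_0z_\beta)$. Then $g\le C$, so $t\le C\,\mathbb E_\delta N$. By (6), $4\bar\nu/\delta^2\le C\,\mathbb E_\delta N$ for $\delta\ge\delta_0$.

Both normal probabilities in (8) are at most $\Phi(c-y\sqrt g)$, where $y=|\delta-\delta_0|\sqrt{n_1}$. Apply Lemma A.1(c) with $\zeta=c$ and $v=c_0z_\beta-1$. Since $y_1\le c_0z_\beta$, we get
$$\Phi(c-y\sqrt g)\le\Phi(c_0z_\beta-1-y)/\Phi(-1).$$
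By (7), the last terms in (8) are also at most $C\,\mathbb E_\delta N$. ∎

**Proof of Theorem 3.2.** We prove the bounds with factors that tend to 1 as $\varepsilon\to0$, which is equivalent. Let $\varepsilon<1$. By Lemma A.1(c) we can fix $0<\gamma<\min\{\varepsilon,\beta/2,1/2-\beta\}$ such that
$$\Phi(z_{\beta-\gamma}-y\sqrt{1+\varepsilon})\le(1+\varepsilon)\,\Phi(z_{\beta+\gamma}-y)\qquad\text{for all }y\ge0.\tag{9}$$
Since $z_\alpha^2\sim2L$, Lemma A.1(b) shows that for small $\alpha$ every feasible design satisfies
$$\mathbb P_\eta\{N>(1-\varepsilon)2L/\eta^2\}\ge1-\beta-\gamma>1/2\qquad\text{for all }\eta\ge\delta_0.\tag{10}$$

*The safeguarded design.* Take first stage information $t=(1+\varepsilon)n_1$, the CEF (1), and $\beta_0=0$, $\beta_1=\beta-\gamma$, $\beta_2=\gamma$. For small $\alpha$ we have $A\le1/\log(2/\alpha)<1/2$. Write $Z=Z(t)$.

We use $z_A^2\le2\log(1/A)$, $p_1\le e^{-Z_+^2/2}$ and $\log(1/\kappa)\sim L$. For small $\alpha$ they give, on the continuation region,
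$$\nu\{A(p_1)\}\le2\log(1/\kappa)-Z_+^2+2z_\gamma\sqrt{2\log(1/\kappa)}+z_\gamma^2\le(1+\varepsilon)2L-Z_+^2.$$
Hence $N^*\le(1+\varepsilon)2L/\tilde\delta^2+(t-Z_+^2/\tilde\delta^2)$ there.

Put $Y=(\delta_0\sqrt t-Z)_+$. If $Y=0$, then $Z\ge\tilde\delta\sqrt t$ and the bracket is non-positive. If $Y>0$, then $\tilde\delta=\delta_0$ and the bracket is at most
$$2\sqrt t\,Y/\delta_0\le\varepsilon t+Y^2/(\varepsilon\delta_0^2).$$
Let $H=\max\{t,2L/\tilde\delta^2\}$. Whether or not the trial continues,
$$N^*\le(1+2\varepsilon)H+Y^2/(\varepsilon\delta_0^2).$$

For $u,y\ge0$ we have $\Phi(-u-y)\le e^{-y^2/2}\Phi(-u)$. For $\delta\ge\delta_0$ this yields
$$\mathbb E_\delta Y^2\le2\,\mathbb P_\delta(Y>0)\le2\delta_0^2\,\mathbb E_\delta\tilde\delta^{-2}\le\delta_0^2\,\mathbb E_\delta H/L .$$
So $\mathbb E_\delta N^*\le(1+3\varepsilon)\,\mathbb E_\delta H$ once $L\ge\varepsilon^{-2}$.

*Comparison with the given design.* Fix $\delta\ge\delta_0$, and let $m=2L/\delta^2$ and $M=\max\{t,m\}$. For $x\ge M$ put $\eta=\sqrt{2L/x}\le\delta$. If $\eta\le\delta_0$, then $\mathbb P_\delta(H>x)=0$. Otherwise,
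$$\begin{aligned}
\mathbb P_\delta(H>x)&=\Phi\{z_{\beta-\gamma}-(\delta-\eta)\sqrt t\}\\
&\le(1+\varepsilon)\,\Phi\{z_{\beta+\gamma}-(\delta-\eta)\sqrt{n_1}\}\\
&\le(1+\varepsilon)\,\mathbb P_\delta\{N>(1-\varepsilon)x\}.
\end{aligned}$$
The first inequality is (9). The second follows from (10) and Lemma A.1(a), because $N$ is $\mathcal F_{n_1}$-measurable. Integrating over $x\ge M$ and using $t\le N/(1-\varepsilon)$, we obtain
$$\mathbb E_\delta H\le(1+\varepsilon)\,\mathbb E_\delta\max\Big\{M,\frac N{1-\varepsilon}\Big\}\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E_\delta\max\{m,N\}.$$
This proves the first inequality in (2).

For the second, let $B=\{N>(1-\varepsilon)m\}$. Then $(1-\varepsilon)m\,\mathbb P_\delta(B)\le\mathbb E_\delta[N;B]$. Together with (10), this gives
$$\mathbb E_\delta\max\{m,N\}\le\frac{\mathbb E_\delta[N;B]}{1-\varepsilon}+m\,\mathbb P_\delta(B^c)\le\frac{\mathbb E_\delta[N;B]}{(1-\varepsilon)\mathbb P_\delta(B)}\le\frac{\mathbb E_\delta N}{(1-\varepsilon)(1-\beta-\gamma)}.$$

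*Sharpness.* Choose $h>0$ with $\Phi(-h/2)+\Phi(-\varepsilon h)\le\varepsilon$. Then choose $\rho\ge2$ with $(1-\varepsilon)\rho^2\Phi(-h)\ge1$. Let $\pi$ be the point mass at $\Delta=\rho\delta_0$, and now put $m=2L/\Delta^2$. Consider any feasible conditional power design, with first stage information $t$.

If $\Delta\sqrt t\le h$, then (10) at $\eta=\delta_0$ and Lemma A.1(a) give $\mathbb E_\Delta N\ge(1-\varepsilon)\rho^2m\,\Phi(-h)\ge m$.

If $\Delta\sqrt t>h$, put $\eta=(1+\varepsilon)\Delta$ and $x=(1-\varepsilon)2L/\eta^2$. We claim that $\mathbb P_\Delta(N>x)\ge1-\varepsilon$. This is clear if $t>x$, so let $t\le x$. On the continuation region $n_2$ is non-increasing in $Z_1$. Hence $\{N>x\}$ is an interval of $Z_1$-values, whose lower endpoint is the futility boundary $a$. Call its upper endpoint $b$. The power requirement at $\delta_0$ gives $a\le\delta_0\sqrt t\le\Delta\sqrt t-h/2$. By (10), $b\ge\eta\sqrt t\ge\Delta\sqrt t+\varepsilon h$. The claim follows from the choice of $h$.

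In both cases $\mathbb E_\Delta N\ge(1-\varepsilon)^2(1+\varepsilon)^{-2}m$, so the same bound holds for $S^{cp}(\pi)$.

Now consider a two-stage design with $n_1=\sqrt L/\delta_0^2$. With probability $\beta-2\gamma$, independently of the data, it accepts after stage one. Otherwise it follows the safeguarded design with $\beta_0=0$, $\beta_1=\beta_2=\gamma$, $\alpha_1=\alpha/2$ and $A\equiv\alpha/2$. It is feasible. Under $\mathbb P_\Delta$ we have $\tilde\delta\to\Delta$ in probability as $\alpha\to0$. By bounded convergence,
$$S^{ad}_2(\pi)\le(1-\beta+2\gamma+o(1))\,m.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 4.1.** Note that $1/2\le\Lambda\le L$. The middle inequality is trivial. For the upper bounds we use Lemma A.2 with $J=2$, for which $n^*\le C\mu(\delta_0)$.

*The bound $C\Lambda$.* Given a feasible two-stage design, place the analyses at $gn_1$ and $n^*$, where
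$$\sqrt g=1+\frac{\zeta+1}{c_0z_\beta+\omega},\qquad
\omega^2=\begin{cases}\tfrac12\log L&\text{if }\ell\le\sqrt L,\\ 0&\text{otherwise.}\end{cases}$$
Since $\log L\le\sqrt L$, in both cases $g\le C\Lambda$ and $e^{\omega^2}\le2\Lambda$. By (4), (5), (7) and Lemma A.1(c) with $v=c_0z_\beta-1$, for all real $\delta$,
$$\frac{\mathbb E_\delta N'}{\mathbb E_\delta N}\le g+\frac{C}{\Phi(-1-\omega)}\le g+Ce^{\omega^2}\le C\Lambda .$$

*The bound $C\rho$.* Place the analyses at $t=n^*/\rho$ and $n^*$. We have $\sup_{u\ge0}u^2\Phi(\zeta-u)\le C\zeta^2$. For $\delta_0\le\delta\le\rho\delta_0$ it follows that
$$\mathbb E_\delta N'\le n^*/\rho+\rho\,t\,\Phi(\zeta-\delta\sqrt t)\le C\rho L/\delta^2 .$$
By (6), every feasible design has $\mathbb E_\delta N\ge L/(C\delta^2)$.

*The lower bound.* Let $G=\max\{1,\min(\rho,\Lambda)\}$, $\Delta_1=\sqrt G\,\delta_0$ and $\Delta_2=G\delta_0$. Use the design $\mathcal C(t)$ from the proof of Theorem 3.1, with $t=C_1L/\Delta_2^2$. Then $\Delta_i^2t\ge C_1(\ell+\log L)/2$ for $i=1,2$. If the absolute constant $C_1$ is large enough,
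$$\Phi(c-\Delta_i\sqrt t/2)\le\Phi(-2\sqrt{\log L})\le L^{-2}\le G^{-2}.$$
So (8) gives $\mathbb E_{\Delta_i}N^*\le C\mu(\Delta_i)$ for $i=1,2$.

Consider a feasible group sequential design with analyses $t_1\le t_2$. By (6), $t_2>\mu(\delta_0)=G\mu(\Delta_1)$. There are two cases:

- If $t_1>\mu(\Delta_1)$, then $\mathbb E_{\Delta_2}N'\ge t_1\ge G\mu(\Delta_2)$.
- If $t_1\le\mu(\Delta_1)$, then (6) gives $\mathbb E_{\Delta_1}N'\ge t_2/3\ge G\mu(\Delta_1)/3$.

The prior with masses proportional to $1/\mu(\Delta_i)$ at $\Delta_1$ and $\Delta_2$ therefore has $S^{gs}_2(\pi)\ge G\,S^{cp}(\pi)/C$. ∎

**Proof of Theorem 4.2.** Limits refer to $\alpha\to0$ with $\beta$, $K$ and $\varepsilon\in\,]0,1[$ fixed. Put
$$p=\frac{1-\beta}{K+1},\qquad m(\delta)=\frac{(z_\alpha-z_p)^2}{\delta^2}\sim\frac{2L}{\delta^2}.$$
By Lemma A.1(b), every feasible design, with any number of stages, satisfies
$$\mathbb P_\delta\{N>m(\delta)\}\ge Kp\qquad\text{for }\delta\ge\delta_0.\tag{11}$$

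*Upper bound.* Let a feasible $K$-stage design be given. Put $s_1=n_1$ and $s_K=m(\delta_0)$. For $1<k<K$ let $s_k$ be a $(1-kp)$-quantile of $N_k$ under $\mathbb P_{\delta_0}$. For $1\le k<K$ we then have
$$\mathbb P_{\delta_0}(N_k\le s_k)\ge1-kp,\qquad\mathbb P_{\delta_0}(N_{k+1}\ge s_{k+1})\ge(k+1)p.$$
So the event $\{N_k\le s_k,\ N_{k+1}\ge s_{k+1}\}$ has $\mathbb P_{\delta_0}$-probability at least $p$. It belongs to $\mathcal F_{s_k}$, because $N_{k+1}$ is $\mathcal F_{N_k}$-measurable. By Lemma A.1(a),
$$\mathbb E_\delta N\ge s_{k+1}\,\Phi\big(-z_p-|\delta-\delta_0|\sqrt{s_k}\big)\qquad\text{for }\delta\in\mathbb R,\ 1\le k<K.\tag{12}$$

Define $x_K=L$ and $x_k=(1-\varepsilon)\log x_{k+1}$ for $k<K$. Apply Lemma A.2 with $J=K$ and $\tau_k=g_ks_k$. Here $g_k=\zeta^2/(2x_k)$ for $k<K$, and $g_K=n^*/s_K$. Then $g_k\sim L/x_k$ for all $k\le K$.

For $k<K$, apply Lemma A.1(c) with $g=g_k$ and $v=-z_p$. We have $y_1\sim\sqrt{2x_k}\to\infty$, so the bound in that lemma is $e^{(1+o(1))x_k}=x_{k+1}^{1-\varepsilon+o(1)}$. Combining (4), (5), (12) and $\mathbb E_\delta N\ge s_1$, we obtain, uniformly in $\delta$ and in the design,
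$$\frac{\mathbb E_\delta N'}{\mathbb E_\delta N}\le g_1+\sum_{k=1}^{K-1}g_{k+1}\,x_{k+1}^{1-\varepsilon+o(1)}=(1+o(1))\frac L{x_1}+\sum_{k=1}^{K-1}L\,x_{k+1}^{-\varepsilon+o(1)}.$$
Since $x_1\le\log x_{k+1}$, the sum is $o(L/x_1)$. Finally, $x_1\sim(1-\varepsilon)\log^{(K-1)}L$, and $\varepsilon$ is arbitrary.

*Lower bound: the adaptive design.* We now redefine $s_k=L^{4(k-1)}$ for $1\le k\le K$. Put $c=z_{\beta/K}$ and $\bar\nu=(z_{\alpha/2}+c)^2\sim2L$. By scaling we may assume $\delta_0^2=\bar\nu/s_K$. For $k<K$ let
$$Z_k=Z(s_k),\qquad\tilde\delta_k=\max\{\delta_0,\ (Z_k-c)/\sqrt{s_k}\}.$$
At the analysis at $s_k$, the design applies the first of the following rules whose condition holds.

1. If $k=1$ and $Z_1\ge z_{\alpha/2}$, it rejects.
2. If $Z_k\ge c+1$ or $k=K-1$, it runs a final stage with information $\bar\nu/\tilde\delta_k^2$. It rejects if the p-value of that stage alone is at most $\alpha/2$.
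3. Otherwise it proceeds to $s_{k+1}$.

This is a $K$-stage design of level $\alpha$. For $\delta\ge\delta_0$, its type II error rate is at most
$$\sum_{k<K}\mathbb P_\delta(\tilde\delta_k>\delta)+\beta/K=\beta.$$
So it is feasible, and for $K=2$ it is safeguarded. For small $\alpha$ and $k<K$,
$$N\le2s_K\ \text{ always},\qquad N\le s_k+\frac{\bar\nu s_k}{(Z_k-c)^2}\ \text{ on }\{Z_k\ge c+1\}.\tag{13}$$
For the second bound, note that a final stage started at $s_j$ with $j<k$ gives $N\le(1+\bar\nu)s_j\le s_k$.

Now let $x_K=L$ and $x_k=(1+\varepsilon)\log x_{k+1}$ for $k<K$. Put $\Delta_k=\sqrt{2x_k/s_k}$ for $k<K$, and $\Delta_K=\delta_0$. For small $\alpha$ all $\Delta_k$ are at least $\delta_0$. Applying (13) at $k$ and $k+1$, we get
$$\mathbb E_{\Delta_k}N\le(1+\bar\nu)s_k+2s_{k+1}\Phi\big(c+1-\sqrt{2x_k}\big)+2s_K\Phi\big(c+\sqrt{\bar\nu}-L^2\sqrt{2x_k}\big)$$
for $k<K$, where the last term is not needed if $k=K-1$. The last term tends to zero. Since $x_k\le2\log L$ and $s_{k+1}=L^4s_k$, the middle term dominates the first. Thus
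$$\mathbb E_{\Delta_k}N\le s_{k+1}\,x_{k+1}^{-1-\varepsilon+o(1)}\qquad\text{for }1\le k<K.\tag{14}$$
Also choose $\Delta_0$ so large that $\mathbb E_{\Delta_0}N\le1+\varepsilon$. This is possible because $N$ is bounded and $\mathbb P_\delta(N=1)\to1$ as $\delta\to\infty$.

*Lower bound: the group sequential designs.* The numbers $m_k=m(\Delta_k)\sim Ls_k/x_k$, $1\le k\le K$, are increasing in $k$. Take any feasible group sequential design with $K$ analyses, and put $R_k=\mathbb E_{\Delta_k}N'/\mathbb E_{\Delta_k}N$. By (11), its last analysis lies beyond $m_K$.

If its first analysis lies beyond $m_1$, then $R_0\ge m_1/(1+\varepsilon)$.

Otherwise at most $K-2$ analyses remain for the $K-1$ intervals $]m_k,m_{k+1}]$, so one of these intervals contains none. For that $k$, (11) gives $\mathbb E_{\Delta_k}N'\ge p\,m_{k+1}$. By (14), $R_k\ge L\,x_{k+1}^{\varepsilon+o(1)}\ge L$ for small $\alpha$.

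Let $w_0=1-\varepsilon$ and $w_k=\varepsilon/(K-1)$ for $1\le k<K$. Give $\Delta_k$ prior mass proportional to $w_k/\mathbb E_{\Delta_k}N$, for $0\le k<K$. The ratio of the two prior averages is then
$$\sum_{k=0}^{K-1}w_kR_k\ge\min\Big\{\frac{1-\varepsilon}{1+\varepsilon}\,m_1,\ \frac{\varepsilon L}{K-1}\Big\}.$$
Since $m_1\sim L/\{(1+\varepsilon)\log^{(K-1)}L\}=o(L)$ and $\varepsilon$ is arbitrary, the lower bound follows. ∎

**Proof of Theorem 4.3.** Constants may now depend on $\beta$, $J$ and $K$. We keep $p$ and $m(\delta)$ from the previous proof.

*Lower bound.* Use the adaptive design constructed above, with $s_k=L^{4(k-1)}$. Choose $C_1$ such that, for small $\alpha$, $\Phi(c-y/2)\le L^{-4K}$ whenever $y\ge\sqrt{C_1\log L}$.

Let $k<K$, and suppose that $y=\delta\sqrt{s_k}$ satisfies $C_1\log L\le y^2\le2L$. Applying (13) on $\{Z_k\ge c+y/2\}$ gives
$$\mathbb E_\delta N\le s_k+4\bar\nu s_k/y^2+2s_KL^{-4K}\le C\,m(\delta).\tag{15}$$

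Define $G$ by $G^r=L/(C_1\log L)$. For $1\le k<K$ and $0\le i\le r$, define $\Delta_{k,i}\ge\delta_0$ by $m(\Delta_{k,i})=s_kG^i$. For small $\alpha$ we have $L\le(z_\alpha-z_p)^2\le2L$, so (15) applies to each $\Delta_{k,i}$.

The intervals $]s_kG^i,s_kG^{i+1}]$ are disjoint and lie below $m(\delta_0)$. Their number is $(r+1)(K-1)>J-1$. A feasible group sequential design has an analysis beyond $m(\delta_0)$, so one of the intervals contains no analysis. For this interval, (11) gives
$$\mathbb E_{\Delta_{k,i}}N'\ge p\,G\,m(\Delta_{k,i}).$$
The prior with masses proportional to $1/m(\Delta_{k,i})$ now yields $\Gamma_{K,J}\ge G/C$.

*Upper bound.* Let a feasible $K$-stage design be given, and let $s_k$ be as in (12). Define $G$ by $G^r=\zeta^2$, and apply Lemma A.2 to the $r(K-1)+1\le J$ times
$$s_1G,\dots,s_1G^r,\quad s_2G,\dots,s_2G^r,\quad\dots,\quad s_{K-1}G,\dots,s_{K-1}G^r,\quad n^*.$$
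The first term of (4) is at most $G\,\mathbb E_\delta N$.

If $\tau_j=s_kG^r$ ends a block, then $\tau_{j+1}\le Gs_{k+1}$. By (5), (12) and Lemma A.1(c) with $g=\zeta^2$, for which $y_1$ is bounded, the corresponding term is at most $CG\,\mathbb E_\delta N$.

All other terms have the form $G\,t\,\mathbb P_\delta(N'>t)$. It remains to show that $t\,\mathbb P_\delta(N'>t)\le C\,\mathbb E_\delta N$.

- For $\delta\ge\delta_0$, (5) and (11) give $t\,\mathbb P_\delta(N'>t)\le C\zeta^2/\delta^2\le C\,\mathbb E_\delta N$.
- For $\delta<\delta_0$, put $t'=\min\{m(\delta_0),(\delta_0-\delta)^{-2}\}$. By (5) and $N'\le n^*$, we have $t\,\mathbb P_\delta(N'>t)\le Ct'$. The event $\{N>t'\}$ lies in $\mathcal F_{t'}$ and has $\mathbb P_{\delta_0}$-probability at least $p$. Hence $\mathbb E_\delta N\ge t'\,\Phi(-z_p-1)$ by Lemma A.1(a).

This proves $\Gamma_{K,J}\le CG\le CL^{1/r}$.

For $K=2$ take $G^r=r\zeta^2/\log L$ instead. There is only one block, and it is followed by $n^*\le2s_2$. In Lemma A.1(c) we now have $y_1^2\sim(\log L)/r$. So the term at the end of the block is at most $L^{1/(2r)+o(1)}\,\mathbb E_\delta N=o(G)\,\mathbb E_\delta N$. The other terms are bounded as before, and $\Gamma_{2,J}\le C(L/\log L)^{1/r}$. ∎

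**Proof of Theorem 5.1.** The first inequality is trivial. For the second, we may vary $\delta_0$ by scaling. Let $\delta_0<1$ and $n_f=(z_\alpha+z_\beta)^2/\delta_0^2$. Take a prior proportional to the measure with mass 1 at a large effect $\Delta$ and mass $w/n_f$ at the effect 1.

A feasible group sequential design with analyses $t_1\le t_2$ has $t_2\ge n_f$, by Lemma A.1(b). The same lemma gives
$$\mathbb E_\Delta N'+\frac w{n_f}\mathbb E_1N'\ge t_1+w\{1-\beta-\Phi(\sqrt{t_1}-z_\alpha)\}_+ .$$
This is at least the numerator of (3).

Now take the safeguarded design with $n_1=s^2$, $\beta_0=0$, $\beta_1=\beta-\gamma$, $\beta_2=\gamma$ and $A\equiv\alpha-\alpha_1$, where $0<\alpha_1<\alpha$. Let first $\Delta\to\infty$, then $\delta_0\to0$, and finally $\alpha_1\to0$. In the first limit $\mathbb E_\Delta N^*\to s^2$. In the second, $\delta_0^2/\tilde\delta^2$ converges boundedly to the indicator of $\{Z_1\le z_{\beta-\gamma}\}$. Hence $\mathbb E_\Delta N^*+(w/n_f)\,\mathbb E_1N^*$ converges to the denominator of (3). ∎
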